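**Article**

Claude

*Autonomous unpublished manuscript*

# On the Optimal Semi-Local Convergence Criterion, up to a Constant, for a Fifth-Order Method on Semilinear Systems

**Abstract:** We consider systems of $n$ real equations with a diagonal nonlinearity. The given data are the residual and the invertible Jacobian at the starting point, and a Lipschitz constant for the derivative of each scalar nonlinearity. We construct a norm in which the Kantorovich number of these data takes its least value $h$. A three-step fifth-order method converges for every system with the given data if $h\le 1/9$, and fails for at least one if $h\ge 26000$. Neither constant depends on the dimension or on the Jacobian. Weighted maximum norms lose a factor of at most $3n^{1/3}$, and Hadamard matrices show that the exponent is sharp. Finally, we show that the failure cannot be deduced from nonexistence of solutions.

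## 1. Introduction

We are concerned with the semilinear system

$$G(x)=Bx+\Psi(x)=0,\qquad \Psi(x)=\big(\psi_1(x(1)),\dots,\psi_n(x(n))\big)^T. \tag{1}$$

Here, $B$ is a real $n\times n$ matrix, $\psi_i\in C^1(\mathbb R)$, and $x(i)$ is the $i$th component of $x$. We apply the fifth-order method of Cordero, Hueso, Martínez and Torregrosa [1]:

$$
\begin{aligned}
y_k&=x_k-G'(x_k)^{-1}G(x_k),\\
z_k&=x_k-2\big(G'(x_k)+G'(y_k)\big)^{-1}G(x_k),\\
x_{k+1}&=z_k-G'(y_k)^{-1}G(z_k),\qquad k=0,1,\dots
\end{aligned}\tag{2}
$$

Argyros, Argyros, Shakhno and Yarmola [2] proved a semi-local theorem for Method (2) in Banach spaces. It uses a bound $\eta$ on the first Newton step, a center Lipschitz constant $L_0$ and a restricted Lipschitz constant $L$, and it requires in particular that $L_0\eta<1$. Related analyses of fifth-order schemes appear in [3,4]. Like Kantorovich's theorem [5], these results give sufficient conditions in a norm chosen beforehand.

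The example in [2] has the form (1). It is treated in the maximum norm, and its Lipschitz constants are computed from the diagonal of the inverse Jacobian alone. This shortcut is not valid (Example 1), but it raises a question: which property of the inverse Jacobian really decides convergence?

We answer this up to an absolute constant. The data are $x_0$, $G(x_0)$, the invertible matrix $G'(x_0)$ and Lipschitz constants of the $\psi_i'$. To them we attach one number $h$, the least value of $L\eta$ over all norms, where $L$ must be valid for all systems with these data. We prove the following.

- If $h\le1/9$, then Method (2) converges for all these systems. Center Lipschitz conditions suffice (Theorem 1).
- If $h\ge26000$, then Method (2) breaks down or diverges for one of them. This holds for every set of data. With another constant, it holds for a whole family of undamped Newton-type methods (Theorem 2).
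- The best weighted maximum norm overestimates $h$ by at most $3n^{1/3}$. When $n$ is a power of two, it overestimates $h$ by exactly $n^{1/3}$ for certain data (Lemma 2 and Theorem 3).

Thus, the criterion of [2] in the best weighted maximum norm can be improved by a factor of order $n^{1/3}$ for some data. No criterion based on these data can gain a larger order.

The closest earlier results that we know concern solvability. For equations $u=T(u^q)+f$ with nonnegative kernels and data, Baras and Pierre [6] gave a dual criterion. Kalton and Verbitsky [7] described solvability by a lattice norm obtained by iterating the nonlinearity. Our norm is a signed version of theirs. The positive theory does not carry over, because for signed matrices all systems with given data may be solvable although $h$ is arbitrarily large (Example 2). Theorem 2 therefore needs an argument about the iteration itself. For quadratic systems, Dvijotham, Nguyen and Turitsyn [8] proved that a Kantorovich-type test is tight for solutions in a small ball of a given norm. They left the choice of the norm open.

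Several ideas come from other areas. Lemma 1 is modeled on extremal norms for the joint spectral radius [9,10], and its proof uses Thompson's metric [11]. Lemma 2 is a nonlinear counterpart of Rump's comparison between a signed matrix and its absolute value [12]. Theorem 2 uses a resisting oracle in the sense of Nemirovsky and Yudin [13].

Section 2 constructs the norm and studies a scalar sequence. Section 3 contains the convergence and divergence theorems, and Section 4 gives the examples.

## 2. Extremal Norm and Minorizing Sequence

Absolute values, products, squares, maxima and inequalities of vectors are taken componentwise. The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)^T$. A norm $N$ is *monotone* if $|x|\le|u|$ implies $N(x)\le N(u)$.

Fix an invertible real matrix $M=(m_{ij})$. For a norm $N$ on $\mathbb R^n$, define

$$L(N)=\max\{N(Mv):\ |v|\le|x||u|,\ N(x)\le1,\ N(u)\le1\}. \tag{3}$$

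**Lemma 1.** *There is exactly one norm $\|\cdot\|_M$ on $\mathbb R^n$ such that*

$$\|x\|_M^2=\max\{\|Mv\|_M:\ |v|\le x^2\}\quad\text{for all }x. \tag{4}$$

*It is monotone, and*

$$\|Mv\|_M\le\|x\|_M\|u\|_M\quad\text{whenever }|v|\le|x||u|. \tag{5}$$

*Moreover, with the minimum taken over all norms,*

$$\|x\|_M=\min_N L(N)N(x). \tag{6}$$

**Proof.** For a norm $N$ with dual unit ball $W$, set

$$(\mathcal RN)(x)=\max_{|v|\le x^2}N(Mv)^{1/2}=\max_{w\in W}\Big(\sum_i|(M^Tw)(i)|\,x(i)^2\Big)^{1/2}. \tag{7}$$

The second expression shows that $\mathcal RN$ is a monotone seminorm. It is a norm because $M$ is invertible.

The map $\mathcal R$ preserves order, and $\mathcal R(cN)=\sqrt c\,\mathcal RN$ for $c>0$. Hence, it is a contraction with factor $1/2$ for the metric $\sup_{x\ne0}|\ln (N(x)/N'(x))|$. The set of norms is complete in this metric. So $\mathcal R$ has a unique fixed point $\|\cdot\|_M$, and $\mathcal R^kN$ tends to it for every $N$. This proves (4) and monotonicity.

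If $|v|\le|x||u|$, then $w^TMv\le\sum_i|(M^Tw)(i)||x(i)||u(i)|$. The Cauchy–Schwarz inequality and (7) give (5).

Finally, let $N'=L(N)N$. By (3), $\mathcal RN'\le N'$. The norms $\mathcal R^kN'$ therefore decrease, and $\|\cdot\|_M\le N'$. Since $L(\|\cdot\|_M)\le1$ by (5), we obtain (6). $\square$

From now on, $\|\cdot\|$ stands for $\|\cdot\|_M$ and for its operator norm. We compare it with the weighted maximum norms $N_r(x)=\max_i|x(i)|/r(i)$, where $r>0$. Put $T(r)=|M|r^2$, where $|M|=(|m_{ij}|)$. By (3),

$$L(N_r)=\max_k\frac{T(r)(k)}{r(k)}. \tag{8}$$

**Lemma 2.** *For every $a\ne0$, there is $r>0$ such that $L(N_r)N_r(a)\le3n^{1/3}\|a\|$.*

**Proof.** Let $\omega_k=\|e_k\|$. Take $v(j)=\operatorname{sign}(m_{kj})x(j)^2$ in (4). By monotonicity,

$$\omega_k\,T(|x|)(k)\le\|x\|^2. \tag{9}$$

Equation (4) also gives $\|Me_i\|=\omega_i^2$. So (9) with $x=Me_i$ reads

$$\omega_k\sum_j|m_{kj}|m_{ji}^2\le\omega_i^4.$$

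Define $c(i)=n^{-2/3}/\omega_i$. By the Cauchy–Schwarz inequality,

$$
T(T(c))(k)=\sum_j|m_{kj}|\Big(\sum_i|m_{ji}|c(i)^2\Big)^2
\le n\sum_i\frac{c(i)^4\omega_i^4}{\omega_k}=\frac{n^2\,n^{-8/3}}{\omega_k}=c(k).
$$

Let $g=|a|/(n^{1/3}\|a\|)$. Then $T(g)\le c$ by (9). For $r=\max\{g,c,T(c)\}$, it follows that

$$T(r)\le T(g)+T(c)+T(T(c))\le c+T(c)+c\le3r.$$

Hence, $L(N_r)\le3$. Also, $N_r(a)\le n^{1/3}\|a\|$ because $r\ge g$. $\square$

The next sequence will bound the iterates from below.

**Lemma 3.** *Let $m\ge1$. Let $\{\beta_j\}_{j\ge-1}$ be nondecreasing, with $\beta_{-1}=\beta_0=0$ and $\beta_1\ge6500m^2$. Assume*

$$\Big(1+\frac{\beta_{j-2}}4\Big)(\beta_{j+1}+\beta_j)\ge\frac{(\beta_j-\beta_{j-1})^2}{64mj},\qquad j\ge1. \tag{10}$$

*Then, $\beta_j\ge50mj\,\beta_{j-1}$ for all $j\ge2$.*

**Proof.** Put $\rho_j=\beta_j/\beta_{j-1}$ for $j\ge2$. Note that $\rho_j\ge100$ implies $(\beta_j-\beta_{j-1})^2\ge0.98\beta_j^2$. For $j=1$ and then $j=2$, inequality (10) gives

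$$\rho_2+1\ge\frac{\beta_1}{64m}\ge101m,\qquad \rho_3+1\ge\frac{0.98\,\beta_2}{128m}\ge151m.$$

So the claim holds for $j=2,3$.

Let $j\ge3$, and assume the claim for $j-1$ and $j$. Since $\beta_{j-2}\ge12$, we have $1+\beta_{j-2}/4\le\beta_{j-2}/3$. Therefore,

$$\rho_{j+1}+1\ge\frac{2.94\,\rho_j\rho_{j-1}}{64mj}\ge113m(j-1)\ge50m(j+1)+1.$$

This completes the induction. $\square$

## 3. Semi-Local Convergence

The following hypotheses on System (1) will be used, with given numbers $\ell_1,\dots,\ell_n>0$.

**Hypothesis 1.** *The matrix $G'(x_0)$ is invertible, and $G(x_0)\ne0$.*

**Hypothesis 2.** *$|\psi_i'(t)-\psi_i'(x_0(i))|\le\ell_i|t-x_0(i)|$ for all $i$ and all real $t$.*

**Hypothesis 3.** *$|\psi_i'(t)-\psi_i'(s)|\le\ell_i|t-s|$ for all $i$ and all real $s,t$.*

We refer to them as (H1)–(H3). Clearly, (H3) implies (H2). The *data* are $x_0$, $G(x_0)$, $G'(x_0)$ and the $\ell_i$. Define

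$$M=G'(x_0)^{-1}\operatorname{diag}(\ell_i),\qquad a=-G'(x_0)^{-1}G(x_0),\qquad h=\|a\|_M. \tag{11}$$

Translate $x_0$ to the origin and multiply the system by $G'(x_0)^{-1}$. Method (2) is invariant under these changes, and the system becomes

$$G(x)=x-a+M\Phi(x),\qquad \Phi(x)(i)=\varphi_i(x(i)),\qquad\varphi_i(0)=\varphi_i'(0)=0. \tag{12}$$

Now (H2) says that $|\varphi_i'(t)|\le|t|$, and (H3) says that each $\varphi_i'$ is 1-Lipschitz. Conversely, all such functions $\varphi_i$ come from a system (1) with the same data.

In any norm $N$, the number $L(N)$ is a Lipschitz constant of $G'$ for all systems (12) satisfying (H3). The choices $\varphi_i(t)=s_it^2/2$ with $|s_i|\le1$ show that no smaller number serves for all of them, even as a center Lipschitz constant on a small ball about $x_0$. So, by (6), $h$ is the least Kantorovich number $L\eta$ that the data provide in any norm.

Once the norm is available, sufficiency follows from a standard contraction argument.

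**Theorem 1.** *Assume (H1), (H2) and $h\le1/9$. Then, Method (2) is well defined and converges to a solution $x_*$ of (1), with*

$$\|x_k-x_*\|\le\tfrac18\big(\tfrac49\big)^k.$$

**Proof.** Use the form (12), and put $F=M\Phi$. By (5), $\|F'(x)\|\le\|x\|$, and so $\|F(x)\|\le\|x\|^2/2$. Since $1/9+1/128<1/8$, the map $x\mapsto a-F(x)$ is a contraction of the ball $\|x\|\le1/8$ into itself. Let $x_*$ be its fixed point, and let $V=\{x:\|x-x_*\|\le1/8\}$. Then $x_0=0\in V$, and $\|F'\|\le1/4$ on $V$.

As long as the preceding points lie in $V$, each substep of (2) has the form $u^+=u-(I+E)^{-1}G(u)$, with $u\in V$ and $\|E\|\le1/4$. In particular, it is well defined. The identity

$$(I+E)(u^+-x_*)=E(u-x_*)-\big(F(u)-F(x_*)\big)$$

gives $\|u^+-x_*\|\le\frac23\|u-x_*\|$. By induction, $y_k,z_k,x_{k+1}\in V$ and $\|x_{k+1}-x_*\|\le\frac49\|x_k-x_*\|$. $\square$

We prove the converse for a family of methods. An *$m$-point process* starts from $p_0=x_0$. At stage $j=0,1,\dots$, it evaluates $G(p_j)$. It then evaluates $G'$ successively at points $q_{j,1},\dots,q_{j,m}$, and sets

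$$p_{j+1}=p_j-A_j^{-1}G(p_j), \tag{13}$$

where $A_j$ is a convex combination of these $m$ Jacobians. The points and the weights may depend, in any deterministic way, on the data and on the values already obtained. The process *breaks down* if a required point is undefined or if $A_j$ is singular.

Newton's method and its variants with frozen Jacobians are 1-point processes. Method (2) is a 2-point process with $p_{2k}=x_k$ and $p_{2k+1}=z_k$. Its stage $2k$ uses $x_k$ and $y_k$ with equal weights, and its stage $2k+1$ uses $y_k$ twice.

The main result is the following.

**Theorem 2.** *Fix an $m$-point process and any data satisfying (H1) with $h\ge6500m^2$. Then, there is a system (1) with these data which satisfies (H3), and for which either the process breaks down or $\|p_j\|\to\infty$. In particular, this holds for Method (2) whenever $h\ge26000$.*

**Proof.** We construct the functions in (12) while the process runs. For the points produced so far, put

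$$b_{-1}=b_0=0,\qquad b_j=\max_{l\le j}|p_l|,\qquad r_j=b_j-b_{j-1},\qquad\beta_j=\|b_j\|.$$

The functions will be

$$\varphi_i(t)=\sum_{j\ge1}f_{j,i}(|t|).$$

Each $f_{j,i}$ equals $0$ to the left of an interval $J_{j,i}\subset[b_{j-1}(i),b_j(i)]$, and equals a constant $v_j(i)$ to the right of it. We call the family $(f_{j,i})_i$ *layer $j$*. If $r_j(i)=0$, then $f_{j,i}=0$.

*Step 1. Construction.* Layer $j\ge1$ is fixed by three decisions, taken at different times.

$(D_j^{(1)})$: At the start of stage $j$, choose a vector $v_j$ with

$$|v_j|\le\frac{r_j^2}{64mj}. \tag{14}$$

The choice is specified in Step 3.

$(D_j^{(2)})$: At the start of stage $j+1$, let $J_{j,i}$ be one of the two halves of $[b_{j-1}(i),b_j(i)]$ whose interior does not contain $|p_{j+1}(i)|$.

$(D_j^{(3)})$: At the start of stage $j+2$, let $Z_{j,i}$ be the complement of the interior of $J_{j,i}$, together with all numbers $|q_{l,s}(i)|$ for $l\le j+1$ and $1\le s\le m$. Set

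$$f_{j,i}(t)=c_{j,i}\int_0^t\operatorname{dist}(\tau,Z_{j,i})\,d\tau,$$

with $c_{j,i}$ chosen so that the value to the right of $J_{j,i}$ is $v_j(i)$.

Decisions due at the same stage are taken in increasing order of the layers.

The set $Z_{j,i}$ cuts $J_{j,i}$ into at most $m(j+2)+1\le4mj$ pieces. Their lengths $\lambda_\nu$ add up to $r_j(i)/2$. Hence,

$$\int_0^\infty\operatorname{dist}(\tau,Z_{j,i})\,d\tau=\frac14\sum_\nu\lambda_\nu^2\ge\frac{r_j(i)^2}{64mj}.$$

By (14), $|c_{j,i}|\le1$. Thus, $f_{j,i}'$ is 1-Lipschitz, vanishes on $Z_{j,i}$, and satisfies

$$|f_{j,i}'|\le r_j(i)/4. \tag{15}$$

For fixed $i$, the intervals $J_{j,i}$ have disjoint interiors, and each derivative vanishes outside the interior of its interval. So $\sum_jf_{j,i}'$ is 1-Lipschitz on $[0,\infty)$ and vanishes at $0$. Its odd extension is $\varphi_i'$. Therefore, (H3) holds.

*Step 2. Consistency.* We show that the values requested at stage $j$ do not depend on later decisions. Consider first $\varphi_i(p_j(i))$.

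- Layers $l\le j-2$ are complete.
- Layer $j-1$ contributes $0$ or $v_{j-1}(i)$, as determined by $(D_{j-1}^{(2)})$.
- Layer $j$ contributes $v_j(i)$. Indeed, either $|p_j(i)|=b_j(i)$, or $r_j(i)=v_j(i)=0$.
- Layers $l>j$ vanish on $[0,b_j(i)]$.

Next, consider $\varphi_i'(q_{j,s}(i))$. For every $l\ge j-1$, the set $Z_{l,i}$ will contain $|q_{j,s}(i)|$. So only the complete layers $l\le j-2$ contribute.

Consequently, the process applied to the final system produces exactly the points used in the construction. If it breaks down at some stage, complete the unfinished layers by the same rules, ignoring the points never produced, and add no further layers. This proves the theorem in that case. Assume from now on that there is no breakdown.

*Step 3. Growth.* At stage $0$, we have $G(p_0)=-a$ and $A_0=I$. Hence, $p_1=a$ and $\beta_1=h$.

Let $j\ge1$. By Step 2, $G(p_j)=g_j+Mv_j$, where $g_j$ is known before $v_j$ is chosen. By (4), some vector $v$ obeys the bound (14) and has $\|Mv\|=\|r_j\|^2/(64mj)$. One of the vectors $g_j\pm Mv$ has norm at least $\|Mv\|$. Choose $v_j=\pm v$ accordingly. Then,

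$$\|G(p_j)\|\ge\frac{\|r_j\|^2}{64mj}\ge\frac{(\beta_j-\beta_{j-1})^2}{64mj}. \tag{16}$$

On the other hand, Step 2 and (15) show that $A_j=I+M\operatorname{diag}(d_j)$ with $|d_j|\le b_{j-2}/4$. By (5), $\|A_j\|\le1+\beta_{j-2}/4$. So (13) gives

$$\|G(p_j)\|\le\Big(1+\frac{\beta_{j-2}}4\Big)(\beta_{j+1}+\beta_j). \tag{17}$$

Estimates (16) and (17) yield (10), and Lemma 3 applies. Since $|p_j|\ge r_j$, we conclude that $\|p_j\|\ge\beta_j-\beta_{j-1}\to\infty$. $\square$

We can now determine how far criteria in maximum norms can be improved. Let

$$h_\infty=\inf_{r>0}L(N_r)N_r(a)$$

be the best Kantorovich number over all weighted maximum norms. If the criterion of [2] is applied in such a norm, with constants valid for all systems with the given data, then it requires $h_\infty<1$.

**Theorem 3.**

(i) *For any data satisfying (H1) with $h_\infty\ge78000\,n^{1/3}$, Method (2) breaks down or diverges for some system with these data that satisfies (H3).*

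(ii) *If $n$ is a power of two, there are data satisfying (H1) with $h_\infty=n^{1/3}h=n^{1/3}/9$. Method (2) converges for every system with these data that satisfies (H2).*

**Proof.** By Lemma 2, $h\ge h_\infty/(3n^{1/3})$. So (i) follows from Theorem 2.

For (ii), let $H$ be a Hadamard matrix of order $n$. Take $\ell_i=1$, $M=H/\sqrt n$ and $a=\eta\mathbf 1$ with $\eta>0$.

Let $r>0$ have least component $r(k)=\rho$. Then $T(r)(k)\ge\sqrt n\,\rho^2$ and $N_r(a)=\eta/\rho$. By (8), $L(N_r)N_r(a)\ge\eta\sqrt n$, with equality for $r=\mathbf 1$. Thus, $h_\infty=\eta\sqrt n$.

To compute $h$, put $\alpha=\|\mathbf 1\|$ and $\gamma=\max\{\|x\|:\|x\|_2\le1\}$. Since $M$ is orthogonal, (4) gives $\alpha^2\le\gamma\sqrt n$. If $\|x\|_2\le1$ and $|v|\le x^2$, then $|Mv|\le\mathbf 1/\sqrt n$. So (4) also gives $\gamma^2\le\alpha/\sqrt n$. It follows that $\alpha^4\le\alpha\sqrt n$.

Conversely, $\alpha^2\ge\sqrt n\,\|e_1\|$ by (9), and $\|e_1\|^2=\|Me_1\|=\alpha/\sqrt n$. Hence, $\alpha^4\ge\alpha\sqrt n$.

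We conclude that $\alpha=n^{1/6}$ and $h=\eta\,n^{1/6}$. Choose $\eta=n^{-1/6}/9$ and apply Theorem 1. $\square$

## 4. Numerical Examples

**Example 1 (the diagonal of the inverse Jacobian does not suffice).** We use the numbers of [2]: $n=20$, $\eta=0.162$ and $\ell_i=18$. The matrix $A=G'(x_0)$ is tridiagonal, with subdiagonal $1$, diagonal $d=8.3544$ and superdiagonal $2$.

Each diagonal entry of $A^{-1}$ equals $1/(d-\tau-\tau')$, where $\tau$ and $\tau'$ are iterates of $\tau\mapsto2/(d-\tau)$ started at $0$. These iterates lie in $[0,(d-\sqrt{d^2-8})/2]$. Therefore,

$$18\max_i|(A^{-1})_{ii}|\le\frac{18}{\sqrt{d^2-8}}\le2.2898.$$

This is the value of $L$ reported in [2]. (The text there refers to the diagonal of $G'(x_0)$, but the numbers correspond to its inverse.) It gives $L\eta<0.371<1/2$.

Now let $s(i)=(-1)^i$, and consider

$$\widetilde G(x)=A(x-x_0-\eta s)-9s\,(x-x_0)^2.$$

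This system has the same Jacobian at $x_0$ and the same $\ell_i$. Its first Newton step has maximum norm $\eta$. Put $x-x_0=su$. Then,

$$\sum_is(i)\widetilde G_i(x)=\sum_i\big(w_i(u(i)-\eta)-9u(i)^2\big)\le\frac1{36}\sum_iw_i^2-\eta\sum_iw_i,$$

where $w_1=d-1$, $w_{20}=d-2$, and $w_i=d-3$ otherwise. The right side is less than $16.96-17.83<0$. So $\widetilde G$ has no real zero.

This example concerns only the recipe for the constants. It does not contradict the theorems of [2] or the convergence observed there.

**Example 2 (all systems are solvable although $h$ is large).** Let $n=2k+1\ge3$, $x_0=0$ and $\ell_i=1$. Write $t_i=x(i)$, and consider

$$
\begin{aligned}
G_i(x)&=n(t_{i+1}-t_i)+\varphi_i(t_i),\qquad 1\le i<n,\\
G_n(x)&=n(t_1+\dots+t_n)-n^2\ln n+\varphi_n(t_n),
\end{aligned}\tag{18}
$$

where $\varphi_i(0)=0$ and $|\varphi_i'(t)|\le|t|$. These are all the systems with the corresponding data that satisfy (H2). We claim that each of them has a solution, and that $h\ge(\ln n)/9$.

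The first $n-1$ equations determine $t_2,\dots,t_n$ as continuous functions of $t_1$. For $t_1=0$, we get $x=0$ and $G_n<0$. By continuity, there is $t_1>0$ for which $\max_it_i=n$, say $t_l=n$. For this value, $|\varphi_i(t)|\le t^2/2$ gives inductively $t_{i+1}\ge t_i/2>0$ and

$$\Big|\frac1{t_{i+1}}-\frac1{t_i}\Big|\le\frac{t_i}{2n\,t_{i+1}}\le\frac1n.$$

Hence, $t_i\ge n/(1+|i-l|)$, and

$$G_n(x)\ge n^2\Big(\sum_{j=1}^n\frac1j-\ln n-\frac12\Big)>0.$$

The intermediate value theorem gives a solution of (18).

Here, $a=(\ln n)\mathbf 1$. The vector $x=Mv$ is determined by $t_{i+1}-t_i=v(i)/n$ for $i<n$ and $\sum_it_i=v(n)/n$. Let $u$ and $u'$ be the indicator vectors of $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. Put $\lambda=k(k+1)/(2n^2)\ge1/9$. Then $Mu$ equals $\lambda$ on the support of $u'$, and $Mu'$ equals $-\lambda$ on the support of $u$. By (4),

$$\|u\|^2\ge\lambda\|u'\|,\qquad\|u'\|^2\ge\lambda\|u\|.$$

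So $\|\mathbf 1\|^2\ge\|u\|\|u'\|\ge\lambda^2$, and $h\ge(\ln n)/9$.

Consequently, Theorem 2 becomes false for every dimension-free constant if failure of the method is replaced by nonexistence of a solution.

**Example 3.** Table 1 compares the admissible lengths $\eta$ of the first Newton step for the Hadamard data of Theorem 3.

**Table 1.** Bounds on $\eta$ for $M=H/\sqrt n$ and $a=\eta\mathbf 1$.

| $n$ | Required by the criterion of [2] in any weighted maximum norm | Sufficient by Theorem 1 |
|---|---|---|
| $2^{12}$ | $\eta<1/64$ | $\eta\le1/36$ |
| $2^{18}$ | $\eta<1/512$ | $\eta\le1/72$ |
| $2^{24}$ | $\eta<1/4096$ | $\eta\le1/144$ |

## 5. Conclusions

For real semilinear systems with componentwise Lipschitz bounds, the number $h$ decides, up to an absolute constant, whether the data guarantee convergence of Method (2). The largest possible gain over weighted maximum norms has order $n^{1/3}$.

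The lower bound is a worst-case statement over the systems with given data, so an individual system may behave better. It does not cover damping or line searches. The constants $1/9$ and $26000$ have not been optimized, and the cost of computing $h$ is left open.
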